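# A Sharp Speed Limit for Output Feedback Control of the One-phase Stefan Problem under a Small Sensing Dwell-time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what is lost when the dwell-time of an event-triggered controller for the one-phase Stefan problem is also imposed on the interface sensor. The measurements are exact, the heat flux is nonnegative, and the initial temperature is only known to lie under a linear envelope. As the dwell-time $\tau$ tends to zero, readings of the interface position and velocity can reveal the initial heat distribution up to a depth that grows at speed $\sqrt{8\alpha/\tau}$, where $\alpha$ is the diffusivity. No observer, input or rule for choosing the reading times is faster. With the position alone, the speed is $\sqrt{4\alpha/\tau}$. A controller that avoids overshoot must withhold the heat that may be hidden beyond this depth. The smallest worst-case excess of the integrated interface error over its state feedback value is therefore of order $\sqrt\tau$, whereas it is $O(\tau)$ under continuous sensing. We find the sharp constant. A periodic set-membership controller, with no upper limit on the flux, attains it and converges exponentially.

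## 1. Introduction

The one-phase Stefan problem models a material that melts under a heat flux applied at one end. When the heater cannot extract heat, any surplus eventually pushes the interface past its setpoint. An output feedback controller must therefore bound the heat stored in the liquid before it supplies the remainder.

Koga, Diagne and Krstic (2019) do this with a backstepping observer that overestimates the temperature. Koga, Karafyllis and Krstic (2021) treat sampled full-state feedback. Rathnayake and Diagne (2022) combine the observer with a dynamic event-trigger, and prove a minimal dwell-time, positivity of the flux, absence of overshoot and exponential convergence. Their dwell-time concerns the heater only: the observer and the trigger use the interface position and velocity continuously. They note that the sampled-measurement design of Koga, Makihata et al. (2021) comes without guarantees. Their later self-triggered design for reaction-diffusion equations also uses continuous measurements (Rathnayake & Diagne, 2023).

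A continuous record of the interface determines the initial temperature, however short the record is. Ghanmi, Mani Aouadi and Triki (2021) give a stability estimate for this inverse problem. For the linear heat equation on a fixed interval, DeVore and Zuazua (2014) and Aceska, Arsie and Karki (2018) find the optimal order of recovery from $n$ samples at geometrically growing times, and Dollente et al. (2026) use samples in a bounded horizon. These results do not say how early a given part of the domain becomes known. We are not aware of an answer to that question even for the linear equation.

This paper asks how far the result of Rathnayake and Diagne (2022) can be extended to the sensor. Let $m=2$ if a reading consists of the exact position and velocity, and $m=1$ if it consists of the position. Assume that the initial temperature lies under a known linear envelope. Over a short horizon, polynomially many readings at times $t_1,\dots,t_N$ penetrate the liquid to the depth

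$$d=\Big(8m\alpha\sum_{j=1}^N t_j\Big)^{1/2}.$$

Beyond this depth, a profile strictly inside the envelope can be changed at will without changing any reading, after an exponentially small correction (Theorem 1). Up to this depth, the cumulative initial heat is determined with an error that vanishes with the horizon (Theorem 2). Under a small dwell-time $\tau$, the depth thus grows at best at speed $\sqrt{4m\alpha/\tau}$. This gives the asymptotically best heating schedule of an overshoot-free controller, and its loss against state feedback (Theorem 3).

The information about a fixed depth is exponentially small at short times, so the motion of the interface cannot be treated as a small error. We use an order argument instead. It rests on the determinant formula of Karlin and McGregor (1959) and the inequality of Ahlswede and Daykin (1978), and is related to the inequalities for minors of Skandera (2004). Zhu (2026) compares interpolation determinants for heat equations with bounded potentials, with constants exponential in the bound. The potential here is unbounded, and we use its monotonicity. Counting multiple zeros with Hermite polynomials is an idea from Sturm theory (Angenent, 1988). Lemma 7 is an estimate of the infinite-finite range type for Müntz systems (Borwein & Erdélyi, 1995).

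Section 2 introduces the plant. Section 3 compares its error system with fixed-boundary systems. Section 4 contains the main results, Section 5 discusses them, and Section 6 concludes.

*Notation:* $\|\cdot\|_p$ is the $L^p$ norm, $a_+=\max\{a,0\}$, and $\langle\nu,P\rangle=\int P\,d\nu$. The *depth* of a point $x$ is $s_0-x$. Positive constants $C_0$ depend only on $s_0,s_r,L,H$. Positive constants $c,C$ may also depend on a fixed tolerance $\varepsilon$.

## 2. The One-phase Stefan Problem and Its Energy

Let $\alpha,\beta,k$ be the diffusivity, the Stefan coefficient and the conductivity, as in Rathnayake and Diagne (2022). We multiply time by $\alpha$, the temperature above melting by $\beta/\alpha$, and the flux by $\beta/(\alpha k)$. The plant becomes

$$
\begin{gathered}
u_t=u_{xx}\quad(0<x<s(t)),\qquad -u_x(0,t)=q(t),\\
u(s(t),t)=0,\qquad \dot s(t)=-u_x(s(t),t),
\end{gathered}\tag{1}
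$$

with $u(\cdot,0)=u_0$ and $s(0)=s_0>0$. These units are used until Section 5. An *input* is a nonnegative piecewise constant function $q$ with finitely many jumps on bounded intervals. We solve (1) on the half-line. The length $L$ of the material enters through the validity condition $s<L$.

**Assumption 1.** The unknown initial temperature belongs to

$$\mathcal U=\{u_0\in C^1[0,s_0]:\ 0\le u_0(x)\le H(s_0-x)\},$$

where $H>0$ is known. The setpoint satisfies $s_0+Hs_0^2/2\le s_r<L$.

The hypotheses of Rathnayake and Diagne (2022) imply Assumption 1. We write $\mathcal U_\varepsilon$ for the set of $u_0\in\mathcal U$ with $\varepsilon(s_0-x)\le u_0\le(H-\varepsilon)(s_0-x)$.

The following facts are classical (Cannon & Primicerio, 1971; Schaeffer, 1976).

**Lemma 1.** *For every $u_0\in\mathcal U$ and every input, (1) has a unique global solution, with $u\ge0$ and $\dot s\ge0$. The interface depends monotonically and continuously on the data. For $t>0$, $s$ is smooth and $u$ is smooth up to the interface, with local bounds uniform in $u_0\in\mathcal U$. In particular, $\dot s(t)$ also depends continuously on $u_0$.*

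Extend $u$ by zero for $x>s(t)$. Define the energy and the usual obstacle-problem variable by

$$E(t)=s(t)+\int_0^{s(t)}u\,dx,\qquad W(x,t)=\int_0^{s(t)}(x'-x)_+\big(1+u(x',t)\big)\,dx'.$$

Differentiation gives

$$\dot E=q,\qquad W_t=u=W_{xx}-\mathbf 1_{\{x<s(t)\}},\qquad W_x(0,t)=-E(t).\tag{2}$$

The function $W$ is nonincreasing in $x$, and $W\ge(s-x)_+^2/2$. We measure performance by

$$J=\int_0^\infty|s_r-s(t)|\,dt.$$

**Lemma 2.** *(a) If $E(t)\le L$, then $s(t)\le s_0+(6Lt)^{1/3}$.*

*(b) We have $s\le s_r$ for all time if and only if $E\le s_r$ for all time. In that case*

$$J=J_0+\int_0^\infty\big(s_r-E(t)\big)\,dt,\qquad J_0:=\frac{s_r^3-s_0^3}{6}-\frac12\int_0^{s_0}x^2u_0\,dx.\tag{3}$$

*Proof:* The integral $\int_{s_0}^\infty W\,dx$ starts at zero, has derivative at most $L$, and is at least $(s-s_0)^3/6$. This proves (a).

Clearly $s\le E$. Put $I=\int_0^\infty W\,dx=\frac12\int_0^sx^2(1+u)\,dx$. Then $\dot I=E-s$ and $I\le s^2E/2$. Suppose that $s\le s_r$ for all time, but $E(t')>s_r$. Switch the input off at $t'$. By monotonicity the new interface stays at or below $s_r$, so $I$ is bounded. This contradicts $\dot I\ge E(t')-s_r>0$.

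Finally, integrate $s_r-s=(s_r-E)+\dot I$. If $J<\infty$, then $s\to s_r$ and $\int u\,dx\to0$, so $I\to s_r^3/6$. If $J=\infty$, both sides of (3) are infinite because $I$ is bounded. ∎

Thus $J_0$ is the infimum of $J$ over overshoot-free inputs when $u_0$ is known.

## 3. The Error System and Its Comparison with Fixed-boundary Systems

Consider two solutions with the same input and distinct initial data in $\mathcal U$. Set $\tilde s=s_2-s_1$, $D=W_2-W_1$ and $D_0=D(\cdot,0)$. The difference $\tilde E=E_2-E_1$ is constant, and (2) gives

$$
\begin{gathered}
D_t=D_{xx}-\mathbf 1_{\{x<s_2\}}+\mathbf 1_{\{x<s_1\}},\qquad -D_x(0,t)=\tilde E,\\
D_0''=u_{0,2}-u_{0,1},\qquad D_0(s_0)=D_0'(s_0)=0.
\end{gathered}\tag{4}
$$

**Lemma 3.** *Every zero of $\tilde s$ in $(0,\infty)$ has finite order.*

*Proof:* For each solution, use $r=-W_x\in[0,E(t)]$ as the space variable and put $\Lambda(r,t)=W+rx$. Then

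$$\Lambda_r=x,\qquad \Lambda_{rr}=-\frac1{1+u},\qquad \Lambda_t=-\frac1{\Lambda_{rr}}-1,\qquad\Lambda(0,t)=0.$$

The difference $\ell=\Lambda_2-\Lambda_1$ therefore satisfies

$$\ell_t=a\ell_{rr},\qquad \ell(0,t)=0,\qquad \ell_r(0,t)=\tilde s(t),$$

where $a=1/(\Lambda_{1,rr}\Lambda_{2,rr})\ge1$ is smooth up to $r=0$ for $t>0$.

Suppose that $\tilde s$ vanishes to infinite order at $z>0$. By the equation, so does $\ell$ at $(0,z)$. Its odd extension in $r$ solves a parabolic equation with a locally Lipschitz leading coefficient. A solution of such an equation that vanishes to infinite order at a point vanishes on the connected time slice through that point (Escauriaza & Fernández, 2003). Hence $\ell(\cdot,z)=0$ on $[0,\min_iE_i(z)]$. Since $\Lambda_{i,r}$ vanishes only at $r=E_i$, we get $\tilde E=0$.

Now $g=\ell_r$ satisfies $g_t=(ag_r)_r$, with $g_r=0$ at $r=0$ and $g=0$ at $r=E(t)$. Rescale the interval to $[0,1]$. Between jumps of $q$, the principal part is symmetric and $C^1$ in time, and the first-order term has a bounded coefficient. Such equations have backward uniqueness (Lions & Malgrange, 1960). Crossing the finitely many jumps by continuity, we obtain $g(\cdot,0)=0$. The initial data then coincide, a contradiction. ∎

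Let $\Gamma=[0,s_0]\cup\{*\}$. The extra point $*$ stands for a unit inflow at $x=0$ and is deeper than every other point. Integrals over $\Gamma$ use Lebesgue measure and unit mass at $*$. The data of (4) form the signed measure

$$\mu=D_0(x)\,dx+\tilde E\,\delta_*,$$

whose density is bounded by $C_0$.

We describe two kinds of linear systems through Brownian particles with generator $\partial_x^2$, reflected at $x=0$. A point $x$ releases one particle at time zero. The point $*$ releases particles from $x=0$ at unit rate.

- A **wall system** consists of a position $b$ and times $0<\theta_1<\dots<\theta_n$. Its kernel $K_j$, defined on $[0,b]\cup\{*\}$, is the density at time $\theta_j$ of first arrivals at $b$.
- A **gate system** has an absorbing wall at $b_o>s_0$ and a bounded continuous killing rate $V(x,t)\ge0$ that is nondecreasing in $x$. It also has gates $[x_j,\infty)\times\{r_j\}$, where $0<x_j<b_o$, $0<r_1\le r_2\le\cdots$, and $x_j>x_{j+1}$ whenever $r_j=r_{j+1}$. A particle is captured by the gate of lowest index that it meets. The kernel $K_j$ is the expected mass captured by gate $j$.

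The kernels of a wall system are linearly independent. Indeed, the $l$th Fourier coefficient of $K_j$ is $\exp(-(l-\frac12)^2\pi^2\theta_j/b^2)$ times a nonzero factor independent of $j$.

A *source* is either $\delta_*$ or a probability measure on $[0,s_0]$. For a wall system we require its support to lie in $[0,b)\cup\{*\}$. Write $\sigma\prec\sigma'$ if the support of $\sigma'$ is entirely deeper than that of $\sigma$. For $n$ kernels and $n$ sources, put

$$F(\nu)=\det\big[\langle\nu_l,K_j\rangle\big]_{l,j=1}^n .$$

The tuple $\nu$ is *ordered* if $\nu_1\prec\dots\prec\nu_n$.

**Lemma 4.** *Select $n$ gates of a gate system, with times $r_1\le\dots\le r_n$ and determinant $F^g$. Let $F^o$ belong to an outer wall system at $b_o$ with $\theta_j^o<r_j$. Let $F^i$ belong to an inner wall system at $b_i<s_0$ with $\theta^i_j>r_j$. Assume that $V=0$ for $x\le b_i$ and that all gates lie in $x>b_i$.*

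*(a) The determinant of any wall system, and of any selection of gates, is positive on ordered tuples.*

*(b) Let $\nu,\nu'$ be ordered, with $\nu_n\ne\delta_*$, and suppose that for each $j$ either $\nu_j=\nu_j'$ or $\nu_j\prec\nu_j'$. Then, whenever the terms are defined,*

$$\frac{F^g(\nu)}{F^o(\nu)}\le\frac{F^g(\nu')}{F^o(\nu')},\qquad \frac{F^g(\nu)}{F^i(\nu)}\ge\frac{F^g(\nu')}{F^i(\nu')}.\tag{5}$$

*Proof:* Replace Brownian motion by the reflected simple random walk on the sites $(kh,lh^2/2)$, where $k,l\ge0$ and $k+l$ is even. Round the sources and gates to this lattice, and replace $\delta_*$ by mass $h^2$ at every site with $k=0$. In the gate system, give each site the survival factor $e^{-Vh^2/2}$. In a wall system, let $K_j$ count first arrivals during $[\theta_j,\theta_j+\eta]$. Here $\eta$ is small enough that these intervals are disjoint and keep their order relative to $r_j$. By Donsker's theorem the matrix entries converge as $h\to0$. For a wall system we then divide by $\eta$ and let $\eta\to0$.

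Exchange the tails of two paths at their first meeting, as in Karlin and McGregor (1959). This shows that the discrete determinant is the total weight of the families of disjoint paths whose $j$th member runs from $\nu_j$ to the $j$th exit. No other matching occurs, because disjoint paths keep their order and a path cannot exit before one on its right.

For a gate system, the admissible continuous families contain an open set of positive measure, and their survival factors are bounded below. This proves (a) in that case. For a wall system, consider the determinant with times $\theta_j-\theta_1/2$ and ordered point sources in $[0,b)$. It is continuous and nonnegative, and by linear independence it is positive on an open set. The families that pass through a smaller open set at time $\theta_1/2$ give a positive contribution to $F(\nu)$. This completes (a).

For (b), let $(F_1,F_2)$ be either $(F^o,F^g)$ or $(F^g,F^i)$. We must show

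$$F_1(\nu')F_2(\nu)\le F_1(\nu)F_2(\nu').\tag{6}$$

Give a path the value $-\infty$ before its release and $+\infty$ after its exit. Take a family $X$ counted by $F_1(\nu')$ and a family $Y$ counted by $F_2(\nu)$. The path $Y_j$ starts at time zero. The path $X_j$ exits before $Y_j$, and lies to its right at that moment.

It follows that the pointwise maximum $X_j\vee Y_j$ is a lattice path from $\nu_j$ to the endpoint of $X_j$. The minimum $X_j\wedge Y_j$ is a lattice path from $\nu_j'$ to the endpoint of $Y_j$. Each of the two new families is disjoint. The visited sites are only redistributed, so the product of all release and step weights is unchanged. It remains to check the killing and the exits.

- For $(F^o,F^g)$, the path $Y_j$ stays below $b_o$, so the maximum first reaches $b_o$ when $X_j$ does. The minimum is never to the right of $Y_j$. It therefore avoids the wall and the earlier gates, and its survival factor is at least that of $Y_j$.
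- For $(F^g,F^i)$, the maximum differs from $X_j$ only in $x<b_i$, where there is no killing and no gate. The minimum first reaches $b_i$ when $Y_j$ does.

The four functions theorem states that if nonnegative functions on a finite distributive lattice satisfy $f_1(X)f_2(Y)\le f_3(X\vee Y)f_4(X\wedge Y)$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$ (Ahlswede & Daykin, 1978). We have checked this hypothesis for the four weights in (6). Passing to the limit proves (6). ∎

Fix $t_*>0$. Suppose that $\tilde s$ has at least $n\ge1$ zeros in $[t_*,\infty)$, counted with multiplicity. Let $z_1\le\dots\le z_n$ be the first $n$ of them, and put $z_{n+1}=z_n$.

**Lemma 5.** *Let $0<b_i<s_0$, $b_o>s_1(z_n)$ and $\eta>0$. There is a gate system with $n+1$ gates in $x>b_i$, with $V=0$ for $x\le b_i$ and $z_j-\eta<r_j<z_j$, such that the numbers $\langle\mu,K_j\rangle$ strictly alternate in sign.*

*Proof:* Let $z$ be a zero of order $k$, so that $\tilde s(t)\sim\gamma(t-z)^k$ with $\gamma\ne0$. Put $\xi=s_1(z)-x$. Extend $W_1$ and $W_2$ smoothly from their liquid sides, and let $\hat D$ be the difference of the extensions. Along $x=s_1(t)$ we have

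$$\xi=O(|t-z|),\qquad\hat D=O(\tilde s^2),\qquad \hat D_\xi=\tilde s+O(\tilde s^2).\tag{7}$$

The Taylor series of $\hat D$ at $(\xi,t)=(0,z)$ solves the heat equation, and is nonzero by (7). Its lowest parabolically homogeneous part is thus a multiple of the heat polynomial of some degree $l$. If $l$ were even, the second relation in (7) would give $l/2\ge2k$ and the third would give $k\ge l/2$. So $l$ is odd, and the third relation gives $l=2k+1$.

Between the two interfaces $D=O(\tilde s^2)$, and beyond them $D=0$. Hence, for every $a>0$,

$$\lim_{\lambda\downarrow0}\lambda^{-2k-2}\int_{s_1(z)-\lambda a}^{\infty}D(x,z-\lambda^2)\,dx=\frac{\gamma\,k!}{(2k+1)!}\int_0^a\mathsf H_{2k+1}(\xi/2)\,d\xi,\tag{8}$$

where $\mathsf H_{2k+1}$ is the Hermite polynomial. The integrand on the right has $k$ simple positive zeros $a_1<\dots<a_k$. Put $a_{k+1}=a_k+1$.

At time $z-\lambda^2$, place gates with left endpoints $s_1(z)-\lambda a_l$. Use $l=1,\dots,k$ at each distinct zero except the last. At the last one, use as many of $l=1,\dots,k+1$ as are needed to reach $n+1$ gates. Let $G_j$ be the part of gate $j$ not covered by gates of lower index.

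By (8), for small $\lambda$ the integrals $\int_{G_j}D\,dx$ belonging to one zero alternate in sign. The first has the sign of $\tilde s$ just before $z$. The $k$th has the sign opposite to that of $\tilde s$ just after $z$. Since the zeros are consecutive, all $n+1$ integrals alternate. Choose the scales $\lambda$ starting from the last zero and moving backward. Make them so small that, for every $j$, the total of $\int|D|\,dx$ over the gates at earlier times is less than $\frac12|\int_{G_j}D\,dx|$.

Next let $g\in C^1[0,\infty)$ be concave and nondecreasing, with $g(0)=0$ and $g=1$ on $[\rho,\infty)$. Define

$$V=\int_0^1g'\big((1-\vartheta)W_1+\vartheta W_2\big)\,d\vartheta .$$

This rate is bounded, continuous and nondecreasing in $x$. It vanishes for $x\le b_i$ when $\rho\le(s_0-b_i)^2/2$. Since $VD=g(W_2)-g(W_1)$, (4) shows that the residual $R=D_t-D_{xx}+VD$ tends to zero in $L^1((0,b_o)\times(0,z_n))$ as $\rho\to0$. Also $D(b_o,t)=0$ for $t\le z_n$.

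Let $D^g$ be the signed density of the surviving particles released by $\mu$. It solves the equation with $R=0$ and the same data as $D$, and is reset to zero on each gate. Thus $\langle\mu,K_j\rangle=\int_{G_j}D^g(x,r_j^-)\,dx$. By $L^1$ contraction, $\|(D^g-D)(\cdot,r_j^-)\|_1$ is at most $\|R\|_1$ plus the total of $\int|D|\,dx$ over the gates at earlier times. For small $\rho$, the number $\langle\mu,K_j\rangle$ therefore has the sign of $\int_{G_j}D\,dx$. ∎

The next lemma is the link between the nonlinear plant and the wall systems.

**Lemma 6.** *Take wall systems with $b_o>s_1(z_n)$, $\theta_j^o<z_j$ and with $b_i<s_0$, $\theta^i_j\ge z_{j+1}$. Let $\nu_1\prec\dots\prec\nu_{n-1}$ be supported in $[0,b_i)$. Put $P^o(x)=F^o(\nu_1,\dots,\nu_{n-1},\delta_x)$, and define $P^i$ likewise. There is a bounded function $P$ on $\Gamma$ with*

$$\langle\mu,P\rangle=\langle\nu_1,P\rangle=\dots=\langle\nu_{n-1},P\rangle=0$$

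*and the following property. On sources $\sigma$ that can be inserted into the ordered list $(\nu_l)$, the ratio $\langle\sigma,P\rangle/\langle\sigma,P^o\rangle$ is positive and nondecreasing with depth. Where defined, the ratio $\langle\sigma,P\rangle/\langle\sigma,P^i\rangle$ is positive and nonincreasing with depth.*

*Proof:* Apply Lemma 5 with $\eta$ so small that $r_j>\theta_j^o$. Form the function $x\mapsto F^g(\nu_1,\dots,\nu_{n-1},\delta_x)$ twice, with gates $1,\dots,n$ and with gates $2,\dots,n+1$. Both functions annihilate every $\nu_l$. After sorting the rows, Lemma 4 shows that both have the stated ratio properties.

Now integrate each function against $\mu$ and expand along the last row. The minors are positive by Lemma 4(a), and the entries alternate by Lemma 5. The two integrals therefore have opposite signs. A convex combination of the two functions annihilates $\mu$ and keeps all the other properties. ∎

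It remains to study one wall system. Use the coordinate $\zeta=b-x$, let $\mathcal K$ be the span of the kernels, and put $\delta=(8\sum_j\theta_j)^{1/2}$. For a function $p$ on $(0,\infty)$, define

$$
\begin{aligned}
(\Pi p)(\zeta)&=\sum_{l\ge0}(-1)^l\big[p(2lb+\zeta)+p(2(l+1)b-\zeta)\big],\qquad0\le\zeta\le b,\\
(\Pi p)(*)&=2\sum_{l\ge0}(-1)^l\int_0^\infty\big(\zeta-(2l+1)b\big)_+\,p(\zeta)\,d\zeta .
\end{aligned}
$$

The method of images gives $K_j=\Pi\,\partial_\zeta^2\operatorname{erfc}\big(\zeta/(2\sqrt{\theta_j})\big)$. Hence $\mathcal K$ consists of the functions $\Pi p$ with

$$p(\zeta)=\zeta f(\zeta^2),\qquad f\in\mathcal E:=\operatorname{span}\{e^{-\lambda_jy}\},\qquad\lambda_j=\frac1{4\theta_j}.\tag{9}$$

For $p$ supported in $[0,b]$, we have $\Pi p=p$ almost everywhere and $(\Pi p)(*)=0$. In general, with the first norm taken over $[0,b]\cup\{*\}$,

$$\|\Pi p\|_1\le\int_0^\infty(1+2\zeta)|p|\,d\zeta,\qquad\int_0^b|(\Pi p)'|\,d\zeta\le\|p'\|_1.\tag{10}$$

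**Lemma 7.** *Fix $\varepsilon\in(0,s_0)$ and let $T$ be sufficiently small. Suppose that $b\in[s_0/2,2s_0]$, $\theta_j\in[T^4,2T]$ and $\delta\le2s_0$.*

*(a) If $\delta+\varepsilon\le\rho\le b$, then every $P\in\mathcal K$ satisfies*

$$\int_\rho^b|P|\,d\zeta+|P(*)|\le e^{-c/T}\int_0^\rho|P|\,d\zeta,\qquad\int_0^b|P'|\,d\zeta\le T^{-17}\int_0^\rho|P|\,d\zeta.\tag{11}$$

*(b) If $\chi$ is smooth with compact support in $(0,\delta]$, then some $P\in\mathcal K$ satisfies $\|P-\Pi\chi\|_1\le C_\chi T^2$. The constant depends on $\chi$ only through its $C^3$ norm and the distance of its support from zero.*

*Proof:* Let $B(z)=\prod_j(\lambda_j-z)/(\lambda_j+z)$. Note that $\sum_j2/\lambda_j=\delta^2$ and $\lambda_j\ge1/(8T)$. If $\hat f$ is the Laplace transform of $f\in\mathcal E$, then $\hat f/B$ lies in the Hardy space of the left half-plane. Let $\kappa=a/(8T)$ with $0<a<1$. On the line $\operatorname{Re}z=-\kappa$,

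$$|B|\le\prod_j\frac{\lambda_j+\kappa}{\lambda_j-\kappa}\le\exp\frac{\kappa\delta^2}{1-a^2}.$$

Since $|B|=1$ on the imaginary axis, Plancherel's theorem gives

$$\|e^{\kappa y}f\|_2\le\exp\Big(\frac{\kappa\delta^2}{1-a^2}\Big)\|f\|_2.\tag{12}$$

Choose $a$ with $4s_0^2a^2/(1-a^2)=\varepsilon^2/2$. For $\delta+\varepsilon\le\rho\le3s_0$ we have $\rho^2\ge\delta^2+\varepsilon^2$. The substitution $y=\zeta^2$, the Cauchy–Schwarz inequality and (12) then yield

$$\int_\rho^\infty(1+2\zeta)|p|\,d\zeta\le Ce^{-c/T}\|f\|_2.\tag{13}$$

Newman's (1976) inequality states that $\|f'\|_\infty\le A\|f\|_\infty$ on $[0,\infty)$ for $f\in\mathcal E$, with $A=11\sum_j\lambda_j$. Here $n\le CT^{-4}$, so $A\le CT^{-8}$. Integrating $|f|$ to the right of a maximum point gives $\|f\|_\infty\le2A\|f\|_1$. Hence $\|f\|_2\le\sqrt{2A}\,\|f\|_1$. As $\|f\|_1=2\|p\|_1$, (10) and (13) give $\int_0^\rho|\Pi p|\ge\frac12\|p\|_1$ and the first inequality in (11).

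For $g\in\mathcal E$, (12) with $\kappa=1$ shows that a fixed bounded interval carries at least half of the $L^2$ norm of $g$. So $\|e^yg\|_2\le C\|g\|_\infty$. Applying this to $f$ and $f'$, we obtain

$$\|p'\|_1\le\int_0^\infty\Big(\frac{|f|}{2\sqrt y}+\sqrt y\,|f'|\Big)dy\le CA\|f\|_\infty\le CA^2\|p\|_1 .$$

With (10), this proves the second inequality in (11).

For (b), put $f_\chi(y)=\chi(\sqrt y)/\sqrt y$ and let $f$ be its orthogonal projection onto $\mathcal E$. The Laplace transform maps $\mathcal E^\perp$ onto $BH^2$, where $H^2$ is the Hardy space of the right half-plane. Thus $\|f-f_\chi\|_2$ is the norm of the $H^2$ component of $\overline B\hat f_\chi$. The function $e^{i\delta^2\omega}\hat f_\chi(i\omega)$ has no such component, because $f_\chi(y+\delta^2)=0$ for $y>0$. Moreover,

$$\big|\overline{B(i\omega)}-e^{i\delta^2\omega}\big|\le2\sum_j\Big|\arctan\frac\omega{\lambda_j}-\frac\omega{\lambda_j}\Big|\le\frac{\delta^2(8T)^2}{3}|\omega|^3 .$$

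Therefore $\|f-f_\chi\|_2\le CT^2\|f_\chi'''\|_2$. Now use (10), together with (13) for $\rho=3s_0$. ∎

## 4. Estimation and Control under a Sensing Dwell-time

**Definition 1.** The *reading* at time $t$ is $s(t)$ if $m=1$, and $(s(t),\dot s(t))$ if $m=2$.

1. A *$T$-schedule* is a list $0=t_0<t_1<\dots<t_N\le T$ with $N\le T^{-2}$. Its *depth* is $d=(8m\sum_jt_j)^{1/2}$.
2. A *$\tau$-controller* is a deterministic rule with the following form. At each reading time $t_j$, starting with $t_0=0$, it uses the readings so far to choose $t_{j+1}\in[t_j+\tau,\infty]$ and an input on $[t_j,t_{j+1})$. It is *safe* if $s(t)\le s_r$ for all $t\ge0$ and all $u_0\in\mathcal U$.

No continuity is required of the rule, and it may change the flux between readings. The definition covers sampled-data, self-triggered and periodic event-triggered schemes whose observer and trigger use only these readings.

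### 4.1. Indistinguishability beyond the Depth

**Theorem 1.** *For every $\varepsilon>0$ there are $T_0,c>0$ with the following property. Take $T\le T_0$, a $T$-schedule of depth $d$, and any input. Suppose that $u_0$ and $u_0+w$ belong to $\mathcal U_\varepsilon$, and that $w$ vanishes at depths up to $d+\varepsilon$. Then some $\bar u_0\in\mathcal U$ gives exactly the same readings as $u_0$ and satisfies*

$$\|\bar u_0-(u_0+w)\|_\infty\le e^{-c/T},\qquad\int_0^{s_0}\bar u_0\,dx=\int_0^{s_0}(u_0+w)\,dx .$$

*Proof:* We may assume $N\ge1$ and $d+\varepsilon<s_0$. Put $n=mN$. Let $\hat t_1\le\dots\le\hat t_n$ list each of $t_1,\dots,t_N$ exactly $m$ times, and put $\hat t_{n+1}=\hat t_n$. Take the inner wall system

$$b_i=s_0-\varepsilon/4,\qquad\theta^i_j=\hat t_{j+1}+T^4(1+j/n).$$

For small $T$ it has $\delta^2\le d^2+16T$. So Lemma 7(a) applies with $\rho=d+\varepsilon/2$ and tolerance $\varepsilon/4$. The function $w$ is supported in $\zeta>\rho$.

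Divide $0<\zeta<\rho$ into $M=\lceil T^{-18}\rceil$ equal cells. Inside each cell place a smooth probability density $\varphi$ with compact support and $\|\varphi''\|_\infty\le CM^3$. For $P\in\mathcal K$,

$$\int_0^\rho|P|\le\rho\max_\varphi|\langle\varphi,P\rangle|+\frac\rho M\int_0^\rho|P'| .$$

By (11) the last term can be absorbed, which gives

$$\int_0^\rho|P|\le2\rho\max_\varphi|\langle\varphi,P\rangle|.\tag{14}$$

Choose $\varphi_1\prec\dots\prec\varphi_n$ among these densities so as to maximize $F^i$. The maximum is nonzero by (11) and (14). Define $L_l\in\mathcal K$ by $\langle\varphi_l,L_l\rangle=1$ and $\langle\varphi_j,L_l\rangle=0$ for $j\ne l$. Cramer's rule and maximality give $|\langle\varphi,L_l\rangle|\le1$ for every cell. By (11) and (14),

$$\int_\rho^{b_i}|L_l|\,d\zeta+|L_l(*)|\le Ce^{-c/T}.\tag{15}$$

Consider the initial data

$$u_{a,\vartheta}=u_0+\vartheta w+\sum_{l=1}^na_l\varphi_l''.$$

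We claim that if two members of this family lie in $\mathcal U$ and give the same readings, then

$$\max_l|a_l-a_l'|\le\eta\,|\vartheta-\vartheta'|,\qquad\eta:=Ce^{-c/T}.\tag{16}$$

This is immediate if the two data coincide. Otherwise, by (4), their difference has

$$\mu=\sum_l(a_l-a_l')\varphi_l+(\vartheta-\vartheta')\mu_w,$$

where $\mu_w$ has bounded density and is supported in $\{\zeta>\rho\}\cup\{*\}$. The first $n$ zeros of $\tilde s$ in $[t_1,\infty)$ satisfy $z_j\le\hat t_j$. Apply Lemma 6 with any admissible outer wall system and with the sources $\varphi_j$, $j\neq l$. Normalize $P$ so that $\langle\varphi_l,P\rangle=1$. Since $P^i$ is a multiple of $L_l$, the ratio property gives $|P|\le|L_l|$ on the support of $\mu_w$. The identity $\langle\mu,P\rangle=0$ and (15) prove (16).

Let $\Omega$ be the open box

$$\max_l|a_l|<2\eta,\qquad-\frac\varepsilon{2H}<\vartheta<1+\frac\varepsilon{2H}.$$

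On $\Omega$ we have $u_0+\vartheta w\in\mathcal U_{\varepsilon/2}$. The correction $\sum a_l\varphi_l''$ is at most $C\eta M^3$ in size and is supported at depths at least $\varepsilon/4$. Hence $u_{a,\vartheta}\in\mathcal U$ for small $T$.

Map $(a,\vartheta)\in\Omega$ to the readings at $t_1,\dots,t_N$ together with $\vartheta$. This map into $\mathbb R^{n+1}$ is continuous, and it is injective by (16). By invariance of domain it is open.

Let $\Theta$ be the set of $\vartheta\in[0,1]$ for which some $(a,\vartheta)\in\Omega$ gives the readings of $u_0$. It contains zero and is open in $[0,1]$. By (16), every such $a$ satisfies $\max|a_l|\le\eta$, so $\Theta$ is also closed. Thus $1\in\Theta$, and we take $\bar u_0=u_{a,1}$. Each $\varphi_l''$ has integral zero. The reading at $t_0=0$ is unchanged because $\bar u_0=u_0$ near $s_0$. ∎

### 4.2. Recovery up to the Depth

**Theorem 2.** *For every $\varepsilon>0$ there is $T_0>0$ with the following property. Take $T\le T_0$ and a $T$-schedule of depth $d$. Suppose that two data in $\mathcal U$ give the same readings under the same input, and that $E_1(t_N),E_2(t_N)\le L$. Then*

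$$\Big|\int_{s_0-\xi}^{s_0}(u_{0,2}-u_{0,1})\,dx\Big|\le\varepsilon\qquad\text{for }0\le\xi\le\min\{d,s_0\}.\tag{17}$$

*If $d\ge2s_0$, then also $|\tilde E|\le CT^2$.*

*Proof:* Assume that the data are distinct. Fix a depth $\xi_0$ with $4\varepsilon\le\xi_0\le\min\{d,s_0\}-3\varepsilon$. Split $\Gamma$ into three sets: $I_0$ consists of the depths less than $\xi_0-3\varepsilon$, $I_1$ of the depths within $3\varepsilon$ of $\xi_0$, and $I_2$ of the rest, including $*$. We construct a function that annihilates $\mu$ and is concentrated on $I_1$.

The readings before time $T^3$ contribute at most $16T$ to $d^2$. List the zeros of $\tilde s$ in $[T^3,t_N]$ with multiplicity. For small $T$ there is then a least $n$ with $8\sum_{j\le n}z_j\ge\xi_0^2$, and $2\le n\le CT^{-3}$. With $z_{n+1}:=z_n$, put

$$b_o=s_0+2(LT)^{1/3},\qquad\theta_j^o=z_j-T^4(2-j/n),\qquad\theta^i_j=z_{j+1}+T^4(1+j/n).$$

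Lemma 2(a) gives $b_o>s_1(z_n)$. Both lists of times satisfy the hypotheses of Lemma 7, with $\delta^2=\xi_0^2+O(T)$.

In the span $\mathcal K^o$ of the outer kernels, minimize $\int_{I_0}|Q|$ subject to $\int_{I_1}Q=1$. Apply Lemma 7(b) to a translate of a fixed smooth probability density, supported in $\xi_0-2\varepsilon\le\zeta\le\xi_0-\varepsilon$. It shows that the minimum $\gamma$ is at most $CT^2$. The members of $\mathcal K^o$ are analytic in $x$. So $\gamma>0$, and a minimizer $Q$ satisfies the first-order condition

$$\int_{I_0}\operatorname{sgn}(Q)\,K_j^o=\gamma\int_{I_1}K_j^o,\qquad j=1,\dots,n.\tag{18}$$

Suppose that $Q$ had fewer than $n-1$ zeros inside $I_0$. We could then cut $I_0$ into $n-1$ intervals, on each of which $Q$ has one sign. By (18), the determinant of the integrals of the $K^o_j$ over these intervals and $I_1$ would vanish. But it is an integral of determinants that are positive by Lemma 4(a). So $Q$ has $n-1$ zeros inside $I_0$.

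Take unit masses at these zeros as the sources in Lemma 6, and choose $b_i\in(s_0-T,s_0)$ to the right of all of them. By Lemma 4(a), $P^o$ is a nonzero multiple of $Q$. The resulting function $P$ has one strict sign on $I_1$, and the outer ratio property gives

$$\int_{I_0}|P|\le CT^2\int_{I_1}|P|.\tag{19}$$

Apply (11) to $P^i$ with $\rho=\xi_0+3\varepsilon-(s_0-b_i)$. The inner ratio property gives

$$\int_{I_2}|P|\le e^{-c/T}\int_{I_0\cup I_1}|P|.\tag{20}$$

Since $\langle\mu,P\rangle=0$ and $\mu$ has bounded density, (19) and (20) imply $\min_{I_1}|D_0|\le CT^2$.

This holds uniformly in $\xi_0$. Also $D_0(s_0)=D_0'(s_0)=0$ and $|D_0''|\le Hs_0$. For small $T$, it follows that $|D_0|\le C_0\varepsilon$ at all depths up to $\min\{d,s_0\}$. Taylor's formula over a distance of order $\sqrt\varepsilon$ then gives $|D_0'|\le C_0\sqrt\varepsilon$ there. If this range of depths is shorter than $\sqrt\varepsilon$, the same bound follows from $D_0'(s_0)=0$. Renaming $\varepsilon$ proves (17).

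If $d\ge2s_0$, repeat the construction with $\xi_0=3s_0/2$, $I_0=[0,s_0]$ and $I_1=\{*\}$. In Lemma 7(b), take $\chi$ odd about $\zeta=b_o$, supported within $s_0/4$ of that point, and normalized by $2\int(\zeta-b_o)_+\chi\,d\zeta=1$. Then $\Pi\chi=0$ on $[0,b_o]$ and $(\Pi\chi)(*)=1$. So again $\gamma\le CT^2$, and (19) holds. The identity $\tilde E\,P(*)=-\int_0^{s_0}D_0P\,dx$ gives $|\tilde E|\le CT^2$. ∎

### 4.3. Optimal Heating and Exponential Convergence

Define

$$v=\sqrt{\frac{4m}{\tau}},\qquad G(\xi)=\int_0^{(s_0-\xi)_+}\big(H(s_0-x)-u_0(x)\big)\,dx,\qquad\mathcal R(u_0)=\int_0^{s_0}G(\xi)\,d\xi .$$

Thus $G(\xi)$ is the additional heat that the envelope allows beyond depth $\xi$.

The following controller reads the interface at the times $t_j=j\tau$. Let $\bar E_j$ be the supremum of the initial energies of all data in $\mathcal U$ that reproduce the readings at $t_0,\dots,t_j$ under the input applied so far. With $\bar E_{-1}=s_r$, apply

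$$q(t)=\frac{\bar E_{j-1}-\bar E_j}{\tau},\qquad t\in[t_j,t_{j+1}).\tag{21}$$

**Theorem 3.** *Let Assumption 1 hold. For every $\tau>0$, the controller (21) is safe, and $\|u(\cdot,t)\|_\infty+|s(t)-s_r|$ decays exponentially at every rate below $\pi^2/(4s_r^2)$. Moreover, for every $\varepsilon>0$ there is $\tau_0>0$ such that the following hold for $\tau\le\tau_0$.*

*(a) Every safe $\tau$-controller satisfies, for all $u_0\in\mathcal U_\varepsilon$ and $t\ge0$,*

$$s_r-E(t)\ge G(vt)-\varepsilon,\qquad J-J_0\ge\frac{\mathcal R(u_0)-\varepsilon}{v}.$$

*(b) The controller (21) satisfies, for all $u_0\in\mathcal U$ and $t\ge\tau$,*

$$s_r-E(t)\le G(vt)+\varepsilon,\qquad J-J_0\le\frac{\mathcal R(u_0)+\varepsilon}{v}.$$

*Consequently, as $\tau\to0$,*

$$\inf_{\text{safe }\tau\text{-controllers}}\ \sup_{u_0\in\mathcal U}\,(J-J_0)=\big(1+o(1)\big)\,\frac{Hs_0^3}{6}\sqrt{\frac\tau m}.\tag{22}$$

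*Proof:* We begin with (a). Run the controller from $u_0$, and fix $t\le T:=s_0/v$. There are at most $T/\tau$ readings in $(0,t]$, so for small $\tau$ they form a $T$-schedule. Counting backward from $t$ gives $\sum_jt_j\le t^2/(2\tau)+t$. Hence

$$d^2\le v^2t^2+8mT .$$

Let $0<\varepsilon'\le\varepsilon$. Take a smooth cutoff $\psi$ with values in $[0,1]$, equal to zero at depths up to $d+\varepsilon'$ and to one at depths beyond $d+2\varepsilon'$. Put

$$w=\psi\cdot\big((H-\varepsilon')(s_0-x)-u_0\big).$$

Apply Theorem 1 with tolerance $\varepsilon'$ and with the input generated from $u_0$. The resulting datum $\bar u_0$ gives the same readings as $u_0$. By induction over the readings, the controller applies the same input to both data on $[0,t]$. Safety for $\bar u_0$ and Lemma 2(b) then give

$$s_r-E(t)\ge\int_0^{s_0}w\,dx\ge G(d)-C_0\varepsilon'\ge G(vt)-C_0\varepsilon'-C_0\sqrt T .$$

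For $t>T$ we have $G(vt)=0$. Take $\varepsilon'$ and then $\tau$ small, and use (3). This proves (a).

Now consider (21). The numbers $\bar E_j$ are nonincreasing, and $\bar E_0\le s_r$ by Assumption 1. So $q\ge0$. Summing (21) gives

$$s_r-E(t_{j+1})=\bar E_j-E(0)=:e_j\ge0.\tag{23}$$

The controller is therefore safe.

Let $t_j\ge2$ and $b_o>s_r$. Compare the true solution with any other solution that has the same readings up to $t_j$. Apply Lemma 6 with $n=1$, $z_1=t_j$ and $\theta_1^o=t_j-1$. The identity $\langle\mu,P\rangle=0$ and the outer ratio property give

$$|\tilde E|\le\frac{\|D_0\|_\infty}{K_1^o(*)}\int_0^{s_0}K_1^o\,dx .$$

The denominator is the probability of reaching $b_o$ from zero by time $t_j-1$, which is bounded below. The eigenfunction expansion of $K_1^o$ then yields

$$e_j\le C(b_o)\,e^{-\pi^2t_j/(4b_o^2)},\tag{24}$$

with a constant independent of $\tau$.

Since $q\le e_{j-1}/\tau$ on $[t_j,t_{j+1})$ for $j\ge1$, the flux decays at the same rate. By the maximum principle, $u$ is bounded by the solution of the heat equation on $(0,s_r)$ with the same flux, the same initial datum extended by zero, and the value zero at $s_r$. Also $s_r-s=(s_r-E)+\int u\,dx$. As $b_o>s_r$ is arbitrary, the stated exponential convergence follows.

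For (b), put $T=2s_0/v+\tau$. The readings up to $t_j\le T$ form a $T$-schedule for small $\tau$, and its depth satisfies

$$d^2=4m\tau j(j+1)\ge v^2t_j^2 .$$

Every solution consistent with these readings has energy at most $s_r$ at time $t_j$. Use (17) up to depth $\min\{vt_j,s_0\}$, and the envelope beyond it. Uniformly in $u_0$ and $j$, this gives

$$e_j\le G(vt_j)+o(1),\qquad t_j\le T.\tag{25}$$

The last statement of Theorem 2 applies to the first $t_j\ge2s_0/v$. Since $e_j$ is nonincreasing,

$$e_j\le C\tau,\qquad t_j\ge2s_0/v.\tag{26}$$

The function $G$ is uniformly Lipschitz and $v\tau\to0$. So (23), (25) and (26) prove the first inequality in (b).

In (3), the interval $[0,\tau]$ contributes $O(\tau)$. The interval $[\tau,T+\tau]$ contributes at most $(\mathcal R(u_0)+o(1))/v$. By (24) and (26), the rest contributes $O(\tau\log(1/\tau))=o(1/v)$. This completes (b).

Finally, $\mathcal R(u_0)\le Hs_0^3/3$ on $\mathcal U$, and $\mathcal R(u_0)=(H-\varepsilon)s_0^3/3$ for $u_0=\varepsilon(s_0-x)$. Parts (a) and (b) give (22). ∎

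**Remark 1** *(Continuous sensing).* Suppose that only the heater has a dwell-time, as in Rathnayake and Diagne (2022). By Lemma 3, the record of $s$ on $[0,\tau]$ determines $u_0$. A controller can wait for one interval and supply exactly the missing heat in the next. By (3), it achieves $J-J_0\le\frac32(s_r-s_0)\tau$. The order $\sqrt\tau$ in (22) is therefore due to the sensor.

## 5. Discussion

In physical time, the speed and the optimal worst-case loss are

$$v=\sqrt{\frac{4m\alpha}{\tau}},\qquad\big(1+o(1)\big)\frac{\beta H_{\rm phys}\,s_0^3}{3\alpha v},$$

where $H_{\rm phys}$ is the slope of the temperature envelope. For the paraffin of Rathnayake and Diagne (2022), $\alpha\approx1.17\times10^{-7}\ \mathrm{m^2/s}$. With one reading of position and velocity per second, the formula gives $v\approx1$ mm/s. The speed depends on $m$ and $\tau$ only through $m/\tau$. To leading order, the velocity measurement is thus worth exactly a doubling of the reading rate.

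The limit applies to observers as well as to controllers. Take $u_0=\varepsilon(s_0-x)$ in the proof of Theorem 3(a). For small $\tau$, this produces two plants that are indistinguishable up to time $t$ and whose scaled energies differ by at least $\frac H2(s_0^2-v^2t^2)_+-C_0\varepsilon$. Whatever its gain, an observer errs by half of this amount on one of them.

The matching upper bound has three restrictions. It uses exact readings, and we prove no robustness to noise. The controller (21) is defined by an optimization over initial profiles, for which we give no algorithm. Its first flux value can be of order $1/\tau$. The lower bound remains valid if one adds a flux limit or restricts the computation, since these only shrink the class of controllers. Both bounds are asymptotic, and we have not computed $T_0$ or $\tau_0$.

## 6. Conclusion

Under exact measurements and a known linear envelope for the initial temperature, the dwell-time of event-triggered Stefan control can be extended from the heater to the sensor. Nonnegativity of the flux, absence of overshoot and exponential convergence all survive. For small $\tau$, however, knowledge of the liquid then advances from the interface at a speed no greater than $\sqrt{4m\alpha/\tau}$, to leading order. Every safe controller pays the worst-case loss (22), and periodic readings attain it. The corresponding limits under measurement noise and for two phases are not addressed here.

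## References

Aceska, R., Arsie, A., & Karki, R. (2018). On near-optimal time samplings for initial data best approximation. arXiv:1812.03100.

Ahlswede, R., & Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete, 43*, 183–185.

Angenent, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math., 390*, 79–96.

Borwein, P., & Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Cannon, J. R., & Primicerio, M. (1971). Remarks on the one-phase Stefan problem for the heat equation with the flux prescribed on the fixed boundary. *J. Math. Anal. Appl., 35*, 361–373.

DeVore, R., & Zuazua, E. (2014). Recovery of an initial temperature from discrete sampling. *Math. Models Methods Appl. Sci., 24*, 2487–2501.

Dollente, R., Frerichs, S., Nam, H. S., Shen, J., Walters, G., & You, Y. H. (2026). Reconstruction of the initial condition for a non-homogeneous heat equation from finite measurements. arXiv:2609.30181.

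Escauriaza, L., & Fernández, F. J. (2003). Unique continuation for parabolic operators. *Ark. Mat., 41*, 35–60.

Ghanmi, C., Mani Aouadi, S., & Triki, F. (2021). Recovering the initial condition in the one-phase Stefan problem. arXiv:2103.14751.

Karlin, S., & McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math., 9*, 1141–1164.

Koga, S., Diagne, M., & Krstic, M. (2019). Control and state estimation of the one-phase Stefan problem via backstepping design. *IEEE Trans. Automat. Control, 64*, 510–525.

Koga, S., Karafyllis, I., & Krstic, M. (2021). Towards implementation of PDE control for Stefan system: Input-to-state stability and sampled-data design. *Automatica, 127*, 109538.

Koga, S., Makihata, M., Chen, R., Krstic, M., & Pisano, A. P. (2021). Energy storage in paraffin: A PDE backstepping experiment. *IEEE Trans. Control Syst. Technol., 29*, 1490–1502.

Lions, J.-L., & Malgrange, B. (1960). Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Math. Scand., 8*, 277–286.

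Newman, D. J. (1976). Derivative bounds for Müntz polynomials. *J. Approx. Theory, 18*, 360–362.

Rathnayake, B., & Diagne, M. (2022). Observer-based event-triggered boundary control of the one-phase Stefan problem. arXiv:2210.00412.

Rathnayake, B., & Diagne, M. (2023). Observer-based periodic event-triggered and self-triggered boundary control of a class of parabolic PDEs. arXiv:2312.01313.

Schaeffer, D. G. (1976). A new proof of the infinite differentiability of the free boundary in the Stefan problem. *J. Differential Equations, 20*, 266–269.

Skandera, M. (2004). Inequalities in products of minors of totally nonnegative matrices. *J. Algebraic Combin., 20*, 195–211.

Zhu, X. (2026). Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials. arXiv:2610.05704.
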